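# Collaborate With Strangers Who Can Be Bribed

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the billboard model of Awerbuch, Azar, Lotker, Patt-Shamir and Tuttle, in which $n$ players learn their grades for $m$ objects by sharing the results of costly probes. Those authors reject committee algorithms, partly because a committee can be bribed. We ask how much a bribe buys when the work is shared evenly.

Our adversary sees all random bits, controls everyone outside a given type, and bribes a fraction $\beta$ of the type, leaving at least $\alpha n$ honest members, where $\alpha\le 1/2$. For $q$ at least a constant times $\lceil m/n\rceil\log(mn)/\alpha$, we give an algorithm with $O(q)$ probes per player in which, with high probability, every honest member errs on $O(\frac mq\log\frac1{1-\beta})$ objects. For budgets up to $m/4$, this is optimal up to constant factors and rounding.

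The algorithm can also be made deterministic, using a non-explicit table. For $\varepsilon\le\min\{\alpha,1/8\}$, we show that the deterministic cost per player of guaranteeing at most $\varepsilon m$ errors is $\Theta(\min\{m,\frac1\varepsilon\log\frac1\alpha+\frac m{\alpha n}\log\frac1\varepsilon\})$. For fixed $\alpha\le1/3$ we also determine the deterministic tradeoff between probes and rounds.

## 1 Introduction

A user of a recommendation system saves effort by believing other users, and anyone with a product to sell has a reason to pay those users. A seller who learns which users will review his product does not have to corrupt the whole system, only those few.

Awerbuch, Azar, Lotker, Patt-Shamir and Tuttle [4] introduced a simple model of such systems. There are $n$ players and $m$ objects. A player learns his grade for an object by probing it, and posts the result on a billboard. Players with identical grades form a *type*, but they do not know one another. Algorithm $\mathcal D$ of [4] lets every member of a type of size $\alpha n$ find all his grades, with high probability, in $O(\lceil m/n\rceil\log n/\alpha)$ rounds.

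**Bribery.** The easy solution is to let a small random committee probe everything. It is rejected in [4] because it is unfair and because its members can be bribed, and algorithms are instead required to spread the work evenly. This answers the first objection. Does it answer the second?

Algorithm $\mathcal D$ answers it only in part. At the bottom of its recursion, each small group of players is solely responsible for a block of objects. Suppose that all players have the same grades, and that a fraction $\beta$ of the groups are paid to invert their reports on their own blocks. No disagreement ever appears on the billboard, and every honest player ends with $\beta m$ wrong grades.

In this paper we determine how much damage is unavoidable. The adversary may read the entire random tape before choosing whom to bribe. The extreme case is a deterministic algorithm, which has nothing to hide. Our results therefore also bear on the problem, posed in [4], of dispensing with random identities.

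### 1.1 Lower bounds

We first sketch two obstacles; proofs appear in Section 4.

Suppose that each player makes $q$ probes. A set of $\beta m/q$ random objects is then touched by about a $\beta$ fraction of a type, or less. Bribing these players controls everything the type learns about those objects. So about $\beta m/q$ errors are unavoidable, which is smaller by a factor of $q$ than the damage to $\mathcal D$.

The second obstacle concerns time. Suppose that two large camps report opposite grades, and a player wants to know which camp is his. He cannot simply probe a disputed object, because the few members of his camp who reported on it may be exactly the ones who were bribed. He needs an object on which *many* members of each camp have voted, and on which the camps still disagree. For a deterministic algorithm, this difficulty forces $\Omega(\log m/\log q)$ rounds, however many players there are.

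### 1.2 Our results

Our main result is an algorithm called $\mathcal A$. It is given a budget $q$ and a number $\alpha\le1/2$ such that at least $\alpha n$ members of the type remain honest. It does not know the bribed fraction $\beta$.

**Errors under bribery.** If $q$ is at least a constant times $\lceil m/n\rceil\log(mn)/\alpha$, then $\mathcal A$ runs in $O(q)$ rounds, and with high probability every honest member of the type makes
$$O\Big(\frac mq\log\frac1{1-\beta}\Big)$$
errors (Corollary 3.6). No algorithm with $q\le m/4$ probes per player does better, up to constant factors and rounding (Theorem 4.1). When $m$ is polynomial in $n$, this protection is available at the asymptotic running time of $\mathcal D$. The output is exact if nobody in the type is bribed, and each error costs the adversary $\Omega(\log n)$ bribes.

**Deterministic cost.** Let $\varepsilon\le\min\{\alpha,1/8\}$. Suppose that *every* member of *every* honest type of size $\alpha n$ must make at most $\varepsilon m$ errors. The least number of probes per player with which a deterministic algorithm achieves this is $\Theta(Q)$, where
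$$Q=\min\Big\{m,\ \frac1\varepsilon\ln\frac1\alpha+\frac m{\alpha n}\ln\frac1\varepsilon\Big\}.$$
For example, when $m=O(n)$, a type comprising 1% of the players can learn 99% of its grades with a constant number of probes each, using no randomness, while everyone else lies. Exact deterministic reconstruction requires $\Omega(m)$ probes [2].

**Deterministic time.** For the same task, with $\alpha\le1/3$ fixed and $q\ge Q$, the best running time at cost $O(q)$ is
$$\Theta\Big(Q+\frac{\log m}{\log\min\{q,\log m\}}\Big).$$
In the example above, constant cost takes $\Theta(\log m)$ rounds, and the fastest algorithm takes $\Theta(\log m/\log\log m)$ rounds. Both deterministic results are in Theorem 4.4.

**Paper organization.** Section 2 defines the model. Section 3 presents Algorithm $\mathcal A$, and Section 4 proves the lower bounds. Earlier work is discussed in Section 5, and open problems in Section 6.

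## 2 Model

There are $n$ players and $m\ge4$ objects. Player $j$ has an unknown *preference vector* $v^j\in\{0,1\}^m$. In each round, a player $j$ may probe one object $i$ and post $v^j_i$. Everyone sees the same billboard, including the author of each post. An algorithm specifies each player's probes and final output as functions of the billboard and a public random tape. An *error* of a player is an object on which his output differs from his preference vector.

A player is *honest* if he follows the algorithm. Dishonest players may post false results or remain silent. An adversary who knows all preference vectors and the entire tape decides who is dishonest and what they post. The *cost* of an algorithm is the largest number of probes made by an honest player, and its *running time* is the largest number of rounds he takes. Both are worst-case measures.

To study bribery, we fix a set $T$ of players with a common vector before the tape is drawn. The adversary may control all players outside $T$ for free. If $H$ is the set of honest members of $T$, the *bribed fraction* is $\beta=1-|H|/|T|$. We write $k=\alpha n$, assume that $k$ is a positive integer, and require a guarantee only when $|H|\ge k$.

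A deterministic algorithm is *$(\alpha,\varepsilon)$-accurate* if, whenever at least $k$ honest players share a vector, each of them makes at most $\varepsilon m$ errors. We write $\log$ for the base-2 logarithm.

## 3 Algorithm with Appeals

Throughout this section, $\alpha\le1/2$ and $q$ is an integer with
$$q\ \ge\ c\,\Big\lceil\frac mn\Big\rceil\frac{\ln(1/\alpha)}{\alpha},\qquad c=10^5. \tag{1}$$
Constants are not optimized. If $q>m/8$, every player probes all objects, and the bounds of Theorem 3.5 below hold trivially. We therefore assume $q\le m/8$.

### 3.1 Description of Algorithm $\mathcal A$

Each object is first probed by a small *jury*. If only one value has substantial support, the object is *called*, meaning that this value is output. Otherwise we select some *witnesses* for each value and appeal to a jury $C$ times larger. At the highest level, each player probes the object himself. When an appealed object is called, the witnesses for the losing value are disqualified, and these disqualifications pay for the appeals.

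Two difficulties shape the details. First, some calls will be wrong. A wrong call can disqualify honest players, which makes further wrong calls easier. To keep this from snowballing, a call disqualifies only witnesses from lower juries, which are smaller by a factor of at least $C$ than the jury that erred.

Second, the same few liars should not be able to sustain a long chain of appeals. We therefore ignore a witness in higher juries while his appeal is pending, and we choose juries that contain few such witnesses.

**Parameters.** Let $N$ and $C$ be the powers of two satisfying
$$m/q\le N<2m/q,\qquad \alpha q\le C<2\alpha q,$$
and put $t=k/N$. Our assumptions give $N\ge8$, $C\ge8000$ and $t\ge8$.

The highest level $d$ is the least integer with $C^d>N/4$. Let $W$ be the least power of two that is at least $\max\{4,32d/C\}$. The batch sizes and vote thresholds are
$$B_0=\frac N4,\qquad B_a=\max\Big\{1,\frac N{WC^a}\Big\}\quad(1\le a\le d),\qquad \theta_a=\Big\lceil\frac{tC^a}8\Big\rceil .$$
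Note that $B_d=1$, that $\theta_a\le tC^a/4$, and that $B_aC^a\le N/4$ for $a<d$. Moreover,
$$\sum_{a=1}^{d-1}B_aC^a\ \le\ \frac{dN}W+\frac N2\ \le\ \frac{NC}{16}. \tag{2}$$

**The table.** Juries are drawn from a public table with $71q$ rows. Each row partitions the players into $N$ *cells*. In every row, each player's cell is chosen uniformly and independently. A set of $k$ players thus has $t$ members per cell on average.

Each player runs the code of Figure 1 with his own record of called objects, used cells and disqualified players. All choices are made by a fixed rule, say lowest index first. A *vote* is a juror's post on his assigned object in the round of Step 2.

---

**Algorithm $\mathcal A$:**

Initially all players are qualified, all cells are unused, and the first row is current. While some objects are uncalled, let $O$ consist of $B_0$ of them (or all of them, if fewer remain), and execute TRY$(O,0,\emptyset)$.

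**Subroutine TRY$(O,a,Z)$:** *($O$ is a batch of objects, $a$ is the level, and $Z$ is the set of pending witnesses)*

1. If $a=d$, probe the single object of $O$, call it with the value seen, and return. *(One round.)*
2. If at least half the cells of the current row are used, move to the next row. Give each $i\in O$ its own jury of $C^a$ unused cells of the current row, each containing at most $t/8$ members of $Z$. Mark these cells as used. The players in the jury of $i$ probe $i$. *(One round.)*
3. Repeat:
   - (a) For each uncalled $i\in O$, count the votes of its jurors who are currently qualified and are not in $Z$. Unless both values have at least $\theta_a$ counted votes, call $i$ with the value that does (or with 0, if neither does).
   - (b) Let $U$ be the set of uncalled objects of $O$. Return if $U=\emptyset$. Also return if $|O|=B_a$ and $|U|<B_{a+1}$.
   - (c) Choose $O'\subseteq U$ of size $\min\{|U|,B_{a+1}\}$. For each $i\in O'$ and each value, select as witnesses $\theta_a$ jurors whose votes for that value were counted. Let $Z'$ be the set of these witnesses.
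   - (d) Execute TRY$(O',a+1,Z\cup Z')$.
   - (e) For each $i\in O'$ that is now called, disqualify its witnesses in $Z'$ who voted for the other value.

Figure 1: *Pseudo-code for Algorithm $\mathcal A$.*

---

### 3.2 Analysis of Algorithm $\mathcal A$

The first two lemmas hold for every table and all billboard contents. In proving them we imagine that the table has infinitely many rows, and we show that only $71q$ are reached.

**Lemma 3.1** *The juries required in Step 2 can always be found.*

**Proof:** At a level below $d$, the set $Z$ contains the witnesses for at most one batch of each level $1,\dots,d-1$. By (2),
$$|Z|\le\sum_{a=1}^{d-1}2B_a\theta_{a-1}\le\frac t{2C}\cdot\frac{NC}{16}=\frac{tN}{32}.$$
Hence at most $N/4$ cells of a row contain more than $t/8$ members of $Z$. More than $N/2$ cells of the current row are unused, and at most $B_aC^a\le N/4$ are needed. ∎

**Lemma 3.2** *An honest player uses at most $71q$ rows, makes at most $135q$ probes, and calls all objects within $O\big(q+\frac{\log m}{\alpha\log(\alpha q)}\big)$ rounds.*

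**Proof:** Call an invocation at level $a$ *full* if $|O|=B_a$, and *short* otherwise. A short invocation returns only when all its objects are called. It is started only by the main loop or by another short invocation, and it receives all of its caller's uncalled objects. So there is at most one short invocation at each level, and none at level $d$.

A full invocation at level $a<d$ leaves at most $B_{a+1}-1\le B_a/2$ objects uncalled, and one at level $d$ leaves none. In particular, there are at most $m/(N/8)\le8q$ full invocations at level 0.

Give a full invocation at level $a\ge1$ the *weight* $B_aC^a$, which is at least $N/W$. When it returns, Step 3e of its caller disqualifies at least
$$\frac{B_a}2\,\theta_{a-1}\ \ge\ \frac t{16C}\,B_aC^a$$
witnesses. No player is counted twice. Indeed, the juries of one batch are disjoint, a witness is qualified when selected, and he cannot be selected again while his appeal is pending. The total weight of completed invocations is therefore at most
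$$\frac{16Cn}t=\frac{16CN}\alpha\le32qN. \tag{3}$$
Thus only finitely many invocations are completed. Since the recursion depth is bounded, the algorithm terminates.

Level 0 uses at most $(8q+1)N/4$ cells. At higher levels, full invocations use at most $32qN$ cells by (3), and short ones use at most $NC/16\le qN/16$ by (2). The total is at most $35qN$. A row is left only after $N/2$ of its cells are used, so at most $70q+1\le 71q$ rows are reached.

In Step 2, a player probes at most once per row. An invocation at level $d$ has weight $C^d\ge N/2$, so by (3) Step 1 is executed at most $64q$ times. The cost is at most $135q$.

Finally, the number of rounds equals the number of invocations, which by (3) is at most $8q+d+16CW/\alpha$. The time bound follows from $CW\le8C+64d$ and $d\le1+\log m/\log(\alpha q)$. ∎

We now bound the errors. For a set $X$ of players and a set $S$ of cells, possibly from different rows, let $\nu(X,S)$ be the number of pairs consisting of a cell of $S$ and a member of $X$ in that cell. Say that $X$ is *$s$-spread* if $\nu(X,S)\ge ts/4$ for every set $S$ of $s$ cells. By averaging, this implies $\nu(X,S)\ge t|S|/4$ whenever $|S|\ge s$.

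**Lemma 3.3** *Let $H$ be a set of honest players with a common vector $v$, and let $s\ge1$ be an integer. If $H\setminus Y$ is $s$-spread for every $Y\subseteq H$ with $|Y|\le ts/(2C)$, then each member of $H$ makes fewer than $s$ errors.*

**Proof:** The members of $H$ read the same billboard and see the same values in Step 1. By induction on the rounds, their records are identical. Consequently every member of $H$ in the jury of an object $i$ votes $v_i$. Calls at level $d$ are correct.

Consider a wrong call of object $i$ at level $a<d$, made with a jury $J$ of $|J|=C^a$ cells. We make two observations.

(i) *Fewer than $t|J|/4$ members of $H$ in $J$ are qualified at the time of the call.* The value $v_i$ has at most $\theta_a-1<t|J|/8$ counted votes, and at most $t|J|/8$ jurors belong to $Z$.

(ii) *The call causes the disqualification of at most $t|J|/(2C)$ members of $H$.* Only pending witnesses for the value $v_i$ of object $i$ are affected, and their number is
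$$\sum_{\ell=0}^{a-1}\theta_\ell\le\frac t4\cdot\frac{C^a-1}{C-1}\le\frac{t|J|}{2C}.$$

A correct call disqualifies no member of $H$.

Suppose now that there are at least $s$ wrong calls. Their juries consist of distinct cells. Stop at the first wrong call at which these juries total at least $s$ cells. Let $S$ be the set of those cells, and let $Y$ be the set of members of $H$ disqualified before this call.

The earlier wrong calls involve fewer than $s$ cells, so $|Y|\le ts/(2C)$ by (ii). All of $H\setminus Y$ has been qualified throughout, so summing (i) gives $\nu(H\setminus Y,S)<t|S|/4$. This contradicts the assumption that $H\setminus Y$ is $s$-spread. ∎

Next we show that a random table has the required property. Put
$$\eta=\exp\Big(-\frac{kq}{256\,m}\Big).$$
By (1) we have $kq/m\ge c\ln(1/\alpha)$. Since $t>kq/(2m)$, it follows that
$$400e^{-t/64}\ \le\ \eta\ \le\ \alpha^{c/256}. \tag{4}$$

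**Lemma 3.4** *Fix a set $T$ of $K\ge k$ players. With probability at least $1-\eta$, every $X\subseteq T$ with $|X|\ge k/2$ is $s$-spread for every integer*
$$s\ \ge\ \max\{4000N\ln(K/|X|),\ \eta m\}.$$

**Proof:** Fix an integer $s\ge\eta m$ and a set $S$ of $s$ cells. Put $\sigma=s/N$, so that $k\sigma=ts$. For a fixed set $X$, the quantity $\nu(X,S)$ is a sum of independent indicators with mean $|X|\sigma$.

Let $x$ be the least integer with $x\ge k/2$ and $4000\ln(K/x)\le\sigma$. Since $\nu$ is monotone, it suffices to consider sets of size exactly $x$. Put $y=K-x$ and $\rho=y/K$, and note that $\rho\le\ln(K/x)\le\sigma/4000$. We claim that
$$\mathbf P\big[\nu(X,S)<ts/4\text{ for some }X\subseteq T\text{ of size }x\big]\le2e^{-ts/32}. \tag{5}$$

*Case 1: $\rho\ge1/200$.* The number of sets $X$ is at most
$$(eK/x)^x\le e^{201x\ln(K/x)}\le e^{x\sigma/16}.$$
By the Chernoff bound, each has $\nu(X,S)<x\sigma/2$ with probability at most $e^{-x\sigma/8}$. Since $x\sigma\ge ts/2$, this proves (5).

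*Case 2: $\rho<1/200$.* The Chernoff bound gives $\nu(T,S)\ge3K\sigma/4$, except with probability at most $e^{-K\sigma/32}\le e^{-ts/32}$. This suffices if $y=0$.

If $y\ge1$, recall that a sum of independent indicators with mean $\mu$ reaches $z\ge\mu$ with probability at most $(e\mu/z)^z$. Hence the probability that some $Y\subseteq T$ of size $y$ has $\nu(Y,S)\ge K\sigma/4$ is at most
$$(e/\rho)^y(4e\rho)^{K\sigma/4}\le\rho^{K\sigma/8-2y}\le\rho^{K\sigma/16}\le e^{-ts/32}.$$
Here we used $e/\rho\le\rho^{-2}$, $4e\rho\le\rho^{1/2}$ and $y\le K\sigma/4000$. Outside these two events, every $X$ of size $x$ has $\nu(X,S)\ge K\sigma/2\ge ts/4$. This proves (5).

The table has fewer than $142m$ cells. By (4), the number of choices for $S$ is at most $(400m/s)^s\le e^{ts/64}$. The total failure probability is thus at most
$$\sum_{s\ge1}2e^{-ts/64}\le4e^{-t/64}\le\eta.\qquad ∎$$

Combining the lemmas gives our main theorem.

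**Theorem 3.5** *Let $\alpha\le1/2$, and let $q$ satisfy (1). Algorithm $\mathcal A$ always has cost $O(q)$ and running time $O\big(q+\frac{\log m}{\alpha\log(\alpha q)}\big)$.*

*For any fixed set $T$ of players, the table has the following property with probability at least $1-\eta$. Whatever the preference vectors are and whatever the adversary does, if $H\subseteq T$ consists of at least $\alpha n$ honest players with a common vector, then each of them makes at most*
$$16000\,\frac mq\ln\frac{|T|}{|H|}+\eta m$$
*errors.*

**Proof:** Cost and time are given by Lemma 3.2. Assume the event of Lemma 3.4, and put
$$\lambda=\ln(|T|/|H|),\qquad E=8000N\lambda+\eta m,\qquad s=\lfloor E\rfloor+1.$$
Since $\lambda\le\ln(1/\alpha)$, (1) and (4) give $E\le\alpha m/2\le NC/2$. Hence $z=s/(2NC)$ is at most $1/2$.

Let $Y\subseteq H$ have size at most $ts/(2C)=zk$, and let $X=H\setminus Y$. Then $|X|\ge(1-z)|H|\ge k/2$, and
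$$4000N\ln\frac{|T|}{|X|}\le4000N(\lambda+2z)=4000N\lambda+\frac{4000s}C\le s.$$
Also $s\ge\eta m$, so $X$ is $s$-spread. By Lemma 3.3 there are at most $s-1\le E$ errors. The bound follows because $N<2m/q$. ∎

**Corollary 3.6** *Let $\alpha\le1/2$ and $q\ge c\lceil m/n\rceil\ln(mn)/\alpha$. Then $\mathcal A$ runs in $O(q)$ rounds. For a fixed type $T$, the following holds with probability at least $1-(mn)^{-100}$. If the adversary bribes $b=\beta|T|$ members and leaves at least $\alpha n$ honest, then the number of errors of each honest member is*
$$O\Big(\frac mq\ln\frac1{1-\beta}\Big),\quad\text{and in particular}\quad O\Big(\frac{b}{\log n}\Big).$$

**Proof:** Condition (1) holds because $1/\alpha\le n$, and the time is $O(q+\log m/\alpha)=O(q)$. We have $\eta\le(mn)^{-100}$, so $\eta m\le1/2$. The number of errors is an integer, so it is at most twice the first term of the bound in Theorem 3.5. Finally,
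$$\ln\frac1{1-\beta}=\ln\Big(1+\frac b{|H|}\Big)\le\frac bk,$$
and $m/(qk)=O(1/\log n)$. ∎

**Corollary 3.7** *Let $0<\varepsilon\le\alpha\le1/2$, and let $Q$ be as in Section 1.2. For every $q\ge Q$ there is a deterministic $(\alpha,\varepsilon)$-accurate algorithm with cost $O(q)$ and running time $O\big(q+\frac{\log m}{\alpha\log(2+\alpha q)}\big)$.*

**Proof:** If $Q=m$, let everyone probe all objects. Otherwise the budget $\lceil cq\rceil$ satisfies (1), because $\varepsilon\le\alpha$. Apply Theorem 3.5 with this budget and with $T$ the set of all players, and fix a table that has the stated property. The number of errors is at most $(16000/c)\varepsilon m+\varepsilon^{c/256}m\le\varepsilon m$. ∎

### 3.3 Notes

**Randomization.** The table is the only random object. For Corollary 3.7, one table serves all inputs and may be published in advance. We prove its existence but do not construct it efficiently. Given the table, the local computation is polynomial in $n$ and $m$.

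**Multiple values.** For non-binary grades, call an object unless at least two values reach the threshold, and take witnesses for two such values. At least one set of witnesses loses, and at most one supports the true value, so the analysis is unchanged.

**Multiple types interaction.** Two types keep identical records until they see different values in Step 1. Afterwards, each may find the other absent from its juries. This is harmless, since the analysis assumes nothing about players outside $H$. A disqualified honest player keeps running the algorithm and obtains the same output as the rest of his type.

## 4 Lower Bounds

### 4.1 Errors under bribery

The next bound applies to all randomized algorithms, with preference vectors fixed before the tape is drawn.

**Theorem 4.1** *Consider an algorithm of cost at most $q$, where $1\le q\le m/4$. Let $T$ be a nonempty set of players, let $0<\beta<1$, and put*
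$$r=\Big\lfloor\min\Big\{\frac m2,\ \frac m{8q}\ln\frac1{1-\beta}\Big\}\Big\rfloor .$$
*There is an input in which $T$ has a common vector and for which, with probability at least $\sqrt{1-\beta}/4$, the adversary can make an honest member of $T$ err on at least $r/2$ objects by bribing at most $\beta|T|$ members.*

**Proof:** Players outside $T$ are honest and have the zero vector. Independently of the tape and of each other, draw a uniform vector $u$ and a uniform set $D$ of $r$ objects. Obtain $v$ from $u$ by replacing its entries on $D$ with fresh random bits. Then $v$ is independent of the tape.

Consider the execution in which $T$ has vector $u$ and everyone is honest. It is independent of $D$. Writing $\gamma=1-\beta$, each player avoids $D$ with probability at least
$$(1-2q/m)^r\ge e^{-4qr/m}\ge\sqrt\gamma .$$
Let $F$ be the fraction of $T$ that avoids $D$. Since $F\le1$ and $\mathbf E F\ge\sqrt\gamma$,
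$$\mathbf P[F\ge\gamma]\ge\frac{\sqrt\gamma-\gamma}{1-\gamma}\ge\frac{\sqrt\gamma}2 .$$

Now let the true vector of $T$ be $v$. When $F\ge\gamma$, bribe the members who do not avoid $D$ to answer according to $u$. By induction on the rounds, the execution is unchanged. The output of the first unbribed member is independent of the fresh bits, so it is wrong on at least half of $D$ with probability at least $1/2$. Averaging over $v$ gives the required input. ∎

If $(1-\beta)|T|\ge\alpha n$, the attack leaves enough honest members and succeeds with probability at least $\sqrt\alpha/4$. This exceeds the failure probability in Corollary 3.6, so the error bound there is optimal up to constant factors and rounding.

### 4.2 Deterministic cost and time

The next two lemmas use only executions in which all players are honest.

**Lemma 4.2** *If $\alpha\le1/2$ and $0<\varepsilon\le1/8$, every deterministic $(\alpha,\varepsilon)$-accurate algorithm has cost $\Omega(Q)$.*

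**Proof:** Let the cost be $q$. Clearly $q\ge1$, and we may assume $q\le m/8$.

Apply Theorem 4.1 to the set of all players, with $\beta=1-\alpha$. The bribed players behave as honest players with vector $u$, so we may regard them as such. Accuracy requires $r\le2\varepsilon m<\lfloor m/2\rfloor$. Hence $\frac m{8q}\ln\frac1\alpha<2\varepsilon m+1$, which gives
$$q=\Omega\Big(\min\Big\{m,\frac1\varepsilon\ln\frac1\alpha\Big\}\Big).$$

Next, run the algorithm on the all-zero input and fix $2k$ players. At least $m/2$ objects are each probed by at most $h=4kq/m\le k/2$ of these players. A uniform $k$-subset of them misses all probers of such an object with probability at least $4^{-h}$. So some $k$ players leave a set $D$ of at least $4^{-h}m/2$ objects unprobed.

Changing these players' vectors to the indicator of $D$ does not change the execution. Accuracy on both inputs requires $|D|\le2\varepsilon m$, and therefore
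$$q\ge\frac m{4k}\log_4\frac1{4\varepsilon}=\Omega\Big(\frac mk\ln\frac1\varepsilon\Big).$$
The two bounds together give $q=\Omega(Q)$. ∎

**Lemma 4.3** *If $\alpha\le1/3$ and $\varepsilon\le1/8$, every deterministic $(\alpha,\varepsilon)$-accurate algorithm with cost $q$ and running time $R$ satisfies $(9q)^{R+2}>m$.*

**Proof:** Suppose that $(9q)^{R+2}\le m$. Divide the players into camps $P_0$ and $P_1$ of sizes $\lfloor n/2\rfloor$ and $p=\lceil n/2\rceil$, and fix a player $j\in P_0$. Define the thresholds
$$\tau_\ell=\frac{4qp}m(9q)^\ell,\qquad 0\le \ell\le R.$$

We construct the input while the algorithm runs. Before answering the probes of round $\ell$, we permanently *freeze*:

1. the object that $j$ probes in this round, if any;
2. every object that receives more than $\tau_\ell$ probes from $P_1$ in rounds $1,\dots,\ell$.

Players in $P_0$ always receive 0. Players in $P_1$ receive 0 on frozen objects and 1 on the others, except that a repeated probe receives its old answer. These answers are always consistent with some input, so the cost and time bounds apply.

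Call a player *lost* if he received 1 on an object that was later frozen. An object still unfrozen after round $\ell-1$ has had at most $\tau_{\ell-1}$ probes from $P_1$. Freezing it in round $\ell$ therefore loses at most $\tau_{\ell-1}$ players.

The first rule freezes at most $q$ objects, and so loses at most $q\tau_R\le4p/81<p/8$ players. An object frozen by the second rule receives more than $\tau_\ell-\tau_{\ell-1}\ge8q\tau_{\ell-1}$ probes from $P_1$ in round $\ell$ itself. As $P_1$ makes at most $qp$ probes in all, this rule loses at most $p/8$ players. At least $3p/4\ge k$ players of $P_1$ are thus not lost.

Let $w$ be the indicator of the objects that are never frozen. At most $q+qp/\tau_0=q+m/4\le m/2$ objects are frozen, so $w$ has at least $m/2$ ones. Give the vector $w$ to the players of $P_1$ who are not lost, and the zero vector to $P_0$. Give each lost player any vector consistent with his answers.

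Player $j$ probed only frozen objects, so changing his vector from 0 to $w$ leaves the execution unchanged. In both inputs his type has at least $k$ members. His output must then be within distance $\varepsilon m\le m/8$ of both 0 and $w$, which is impossible. ∎

**Theorem 4.4** *Let $\alpha\le1/2$ and $0<\varepsilon\le\min\{\alpha,1/8\}$.*

*(a) The least cost of a deterministic $(\alpha,\varepsilon)$-accurate algorithm is $\Theta(Q)$, with absolute constants.*

*(b) There is an absolute constant $c_1$ such that, if $\alpha\le1/3$ and $q\ge Q$, the least running time of such an algorithm with cost at most $c_1q$ is*
$$\Theta\Big(Q+\frac{\log m}{\log\min\{q,\log m\}}\Big),$$
*with constants depending only on $\alpha$.*

**Proof:** Part (a) is Corollary 3.7 together with Lemma 4.2.

For the upper bound in (b), apply Corollary 3.7 with the budget
$$q'=\max\{Q,\ \min\{q,\log m/\log\log m\}\}\le q.$$
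For fixed $\alpha$, the running time is $O(q'+\log m/\log q')$. The bound follows because $q'\le Q+\log m/\log\log m$ and $\log q'=\Omega(\log\min\{q,\log m\})$.

For the lower bound, the cost is at most the running time $R$, so $R=\Omega(Q)$ by Lemma 4.2. If $R\ge\log m$, we are done. Otherwise the cost is at most $\min\{c_1q,\log m\}$, and Lemma 4.3 gives the second term. ∎

## 5 Related work

The model is that of [4]. Algorithm $\mathcal A$ takes from the sequential algorithm $S_1$ of that paper the vote threshold, the disqualification of losing voters, and the invariant that a type shares one view. The analysis of $S_1$ rests on no call ever being wrong. Under bribery wrong calls are unavoidable, and Lemma 3.3 controls their consequences.

Later papers treat players whose vectors are only similar [1], dishonest participants in that setting [7], and non-binary grades [5]. These algorithms are randomized. To our knowledge, none is analyzed against an adversary who chooses whom to corrupt after reading the tape.

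**Data retrieval.** The closest results concern the Download problem of Augustine *et al.* [2], in which peers, some of them Byzantine, must learn an array by querying it and exchanging messages. In our notation, [2] shows that exact deterministic Download needs $\Omega(m)$ queries per peer when a constant fraction of the peers is faulty.

That paper also studies the easier tasks of detecting and of locating a 1 in an array with an $\varepsilon$ fraction of ones. Against a fixed faulty fraction, which may be a majority, it gives deterministic expander-based algorithms with $\tilde O(m/n+1/\varepsilon+n)$ and $\tilde O(m/n+1/\varepsilon+\sqrt m)$ queries, respectively. For locating a 1 it proves a lower bound of $\Omega(1/\varepsilon+(1-\varepsilon)m/n)$.

Augustine *et al.* [3] solve exact Download with $\tilde O(m/(\alpha n))$ queries, using samples of doubling size and blacklisting. Their adversary is adaptive, but does not see a round's random bits until that round is over. Theorem 4.1 shows that exactness depends on such secrecy. These algorithms of [2, 3] use point-to-point messages, whereas ours needs a common billboard.

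**Appeals.** Escalating disputes is a known defense against bribery in decentralized oracles. Kleros [8] uses successively larger juries. Augur [9] uses growing dispute bonds, forfeited by the losing side, and ends with a fork in which each participant chooses an outcome. Our appeals follow this pattern. Those systems are justified by economic incentives, while we prove worst-case bounds on probes, rounds and errors for an honest minority.

**Samplers.** Using a fixed family of committees, most of which are representative whoever is corrupted, goes back to Bracha [6]. Our table is a form of sampler [11], and Lemma 3.4 follows the usual probabilistic argument. The two terms in Lemma 4.2 correspond to the degree and entropy-loss bounds for dispersers of Radhakrishnan and Ta-Shma [10]. They measure the cost of merely ensuring that most objects are probed by some member of the type. Theorem 4.4(a) shows that, in its range, telling every member which reports to believe costs only a constant factor more.

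## 6 Conclusion and Open Problems

We have shown that even sharing of work, combined with appeals, limits the damage from bribery to the order of the unavoidable minimum. The same mechanism removes the need for randomness when a small fraction of errors is allowed. Several questions remain.

- Our deterministic cost bound is tight for $\varepsilon\le\min\{\alpha,1/8\}$. Can the bound of Lemma 4.2 be attained when $\alpha$ is much smaller than $\varepsilon$?
- The running time is shown to be optimal only for fixed $\alpha$. Is the factor $1/\alpha$ multiplying $\log m$ necessary?
- Is there an explicit table with the parameters needed for Corollary 3.7?
- Do the same bounds hold without a billboard, when a bribed player can tell different things to different players?

## References

[1] N. Alon, B. Awerbuch, Y. Azar, and B. Patt-Shamir. Tell me who I am: An interactive recommendation system. *Theory of Computing Systems*, 45, 2009.

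[2] J. Augustine, J. Biju, S. Meir, D. Peleg, S. Ramachandran, and A. Thiruvengadam. Byzantine resilient computing with the cloud. arXiv:2309.16359, 2023.

[3] J. Augustine, S. Chatterjee, V. King, M. Kumar, S. Meir, and D. Peleg. Distributed download from an external data source in faulty majority settings. arXiv:2412.19649, 2024.

[4] B. Awerbuch, Y. Azar, Z. Lotker, B. Patt-Shamir, and M. R. Tuttle. Collaborate with strangers to find own preferences. *Theory of Computing Systems*, 42, 2008. Preliminary version in SPAA 2005.

[5] Y. Azar, A. Nisgav, and B. Patt-Shamir. Recommender systems with non-binary grades. In *Proc. 23rd ACM Symp. on Parallelism in Algorithms and Architectures (SPAA)*, 2011.

[6] G. Bracha. An $O(\log n)$ expected rounds randomized Byzantine generals protocol. *J. ACM*, 34(4), 1987.

[7] S. Gilbert, R. Guerraoui, F. Malakouti Rad, and M. Zadimoghaddam. Collaborative scoring with dishonest participants. In *Proc. 22nd ACM Symp. on Parallelism in Algorithms and Architectures (SPAA)*, 2010.

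[8] C. Lesaege, F. Ast, and W. George. Kleros. White paper, 2019.

[9] J. Peterson, J. Krug, M. Zoltu, A. K. Williams, and S. Alexander. Augur: a decentralized oracle and prediction market platform. arXiv:1501.01042, version of 2018.

[10] J. Radhakrishnan and A. Ta-Shma. Bounds for dispersers, extractors, and depth-two superconcentrators. *SIAM J. Discrete Math.*, 13(1), 2000.

[11] D. Zuckerman. Randomness-optimal oblivious sampling. *Random Structures & Algorithms*, 11(4), 1997.
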